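\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\up}[1]{\lceil #1\rceil_{\Gamma}}
\newcommand{\diam}{\operatorname{diam}}

\begin{document}

\title{Routing a Fleet for Every Norm: Constant Factors,\\ and a Ratio below Four for One Firefighter}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In $L_p$~TSP, vehicles of unit speed visit destinations in a metric space, and the cost is the $p$-norm of the visit times. For a fleet with prescribed depots, Farhadi, Moondra, Tetali and Toriello gave an $18p$-approximation. We remove the dependence on $p$. For every fixed rational $p\ge1$ we give a deterministic polynomial-time $32$-approximation, with the number of vehicles part of the input. The same method finds one set of routes that is within $64+\eps$ of optimal for all symmetric monotone norms at once. For one vehicle and $p=2$, the Traveling Firefighter Problem, we lower the ratio from $4.27$ to $3.973$, also deterministically. None of these results needs good $k$-trees for every $k$, a subroutine whose availability has recently been questioned. Finally, given a solution of the tree linear program for several firefighters, we reduce the loss in rounding it from $10.92$ to $10.54$.
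\end{abstract}

\section{Introduction}

A routing plan can be judged by the total time its clients wait, by the longest wait, or by something in between. The $p$-norm of the visit times covers this range. At $p=1$ it gives the Traveling Repairman Problem (TRP), and at $p=\infty$ a path version of the Traveling Salesman Problem (TSP). The case $p=2$ models damage that grows quadratically with delay, and is called the Traveling Firefighter Problem (TFP).

Farhadi, Moondra, Tetali and Toriello \cite{FMTT22} studied this family in general metrics. They gave ratios $4.27$ and $10.92$ for TFP with one and with several vehicles. For one vehicle their ratio is bounded uniformly in $p$, but for a fleet it is $18p$. The guarantee therefore deteriorates as more importance is placed on the worst-served clients. We improve these bounds as follows; precise statements are in Section~\ref{sec:results}.

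\medskip
\noindent\textbf{Multi-Vehicle Routing for Any $p$.} The loss linear in $p$ comes from letting vehicles sample their trees independently. We coordinate the vehicles through a spanning forest and a matching, and obtain ratio $32$ for every fixed $p$.

\smallskip
\noindent\textbf{All-Norm Routing of a Fleet.} The norm need not be known in advance. One set of routes is within $64+\eps$ of optimal for every symmetric monotone norm. We know of no earlier constant bound of this kind for an arbitrary number of vehicles and depots.

\smallskip
\noindent\textbf{Firefighters.} Choosing the order of the branches of a tree does better than choosing the direction of a fixed tour around it. This takes single-vehicle TFP below $4$. Combined with independent timetables for the vehicles, it also improves the rounding for multi-vehicle TFP.

\subsection{On Latency \& Fleet Routing Literature}

Concatenating tours of geometrically growing length goes back to Blum et al.\ \cite{BCC94}, and shifting the sequence at random to Goemans and Kleinberg \cite{GK98}. Chaudhuri et al.\ \cite{CGRT03} reached ratio $3.59$ for TRP with \emph{good $k$-trees}: rooted trees on $k$ destinations that are no longer than the shortest rooted path on $k$ destinations. Multi-vehicle TRP was studied in \cite{FHR07,CK04,PS15}. The fleet algorithm of \cite{FMTT22} extends the linear programming (LP) rounding of Post and Swamy \cite{PS15}.

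All-Norm TSP with one vehicle was introduced by Golovin et al.\ \cite{GGKT08} and studied further in \cite{FTT21,FMTT22,GMS23}. Even et al.\ \cite{EGKRS04} cover all destinations by rooted trees of small maximum length. Kaul et al.\ \cite{KLMR25} treat all norms of the vector of tree lengths. Those objectives have one coordinate per vehicle, whereas ours has one per destination.

Griesbach, Hommelsheim and Klimm \cite{GHK26} point out that \cite{CGRT03} supplies good $k$-trees only for some values of $k$, while \cite{FTT21} uses them for all $k$. Avoiding this subroutine, they prove ratio about $11.28$ for TFP. The algorithms of \cite{FMTT22} use a $(1+\eps)$-approximate form of the subroutine. Our Theorems~\ref{thm:lp}--\ref{thm:tfp} need neither form.

\subsection{Problem Definition \& Two Examples}

The input consists of a set $V$ of $n$ destinations, depots $s_1,\dots,s_K$ whose locations may coincide, and a rational metric $d$ on these points. Vehicle $i$ leaves $s_i$ at time $0$ and moves at unit speed. The visit time $\ell_v$ is the first time that some vehicle reaches $v$. We allow waiting and repeated visits, since removing them delays nobody. The length of a tree $T$ is $d(T)$, and $\diam$ is the largest distance in the instance.

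\begin{definition}
Multi-vehicle $L_p$~TSP asks for routes minimizing $\|\ell\|_p$; TFP is the case $p=2$. A set of routes is an $\alpha$-approximation for multi-vehicle All-Norm TSP if $\|\ell\|\le\alpha\|\ell'\|$ for the visit times $\ell'$ of every set of routes and for every symmetric monotone norm. These are the norms that are invariant under permuting coordinates and nondecreasing in each coordinate on $\mathbb{R}^n_{\ge0}$.
\end{definition}

Destinations located at a depot are served at time $0$, and we discard them. Let $L_k$ be the earliest time by which the fleet can visit $k$ destinations. Then $0<L_1\le\dots\le L_n\le n\cdot\diam$, and
\[
u(t)=|\{k:L_k>t\}|
\]
is the least possible number of destinations left unvisited at time $t$. The $k$th smallest visit time of any solution is at least $L_k$. Hence $\|L\|$ is a lower bound on the optimum for every symmetric monotone norm.

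\medskip
\noindent\textbf{Independent Sampling.} Place $K$ vehicles at the center of a star with $K$ unit leaves. If each vehicle picks a uniformly random leaf in each round, then for large $K$ a leaf survives $j$ rounds with probability about $e^{-j}$. If the time allotted to a round grows by a factor $c$, a bounded $p$th moment requires $c^p<e$. This condition appears in \cite{FMTT22}, and it makes that analysis at least linear in $p$ for every choice of $c$. A matching serves the star in one round.

\smallskip
\noindent\textbf{Reversing a Tour.} Take a root with one long branch and two very short ones, each short branch ending in many destinations. If a tour lists the long branch between the short ones, both of its directions leave about half the destinations to the very end. Reordering the branches avoids this.

\subsection{Summary of Results \& Techniques}\label{sec:results}

All results are for general metrics. The number $K$ of vehicles is part of the input unless stated otherwise.

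\begin{theorem}\label{thm:lp}
For every fixed rational $p\ge1$, multi-vehicle $L_p$~TSP has a deterministic polynomial-time $32$-approximation.
\end{theorem}

\begin{theorem}\label{thm:all}
For every fixed $\eps>0$, multi-vehicle All-Norm TSP has a deterministic polynomial-time $(64+\eps)$-approximation.
\end{theorem}

Both theorems are proved in Section~\ref{sec:multi}. We write one covering LP for each time horizon. Its main constraints come from Bird's allocation of the cost of a minimum spanning tree \cite{Bir76}. We enforce only the constraints that the rounding uses, in the round-or-cut manner of \cite{CFLP00,CN18}. Averaging over horizons gives every destination a deadline; this is related to LP completion times in scheduling \cite{HSSW97} and to the kernels of \cite{BBFT21}. All destinations due by a given deadline are then covered by cutting a spanning forest into pieces and matching pieces to vehicles. That last construction is due to Even et al.\ \cite{EGKRS04}. Bird's inequalities let us drive it by a fractional solution.

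The purpose of Theorem~\ref{thm:lp} is to remove the growth in $p$. For small $p$, sampling still gives better constants.

\begin{theorem}\label{thm:tfp}
Single-vehicle TFP has a deterministic polynomial-time approximation algorithm with ratio $\sqrt{52/(3\ln3)}<3.973$.
\end{theorem}

The proof has two new ingredients. First, a tree can be traversed so that the average cost of a visit is at most the cost of a uniformly random moment of the traversal (Lemma~\ref{lem:dfs}). Biased depth-first searches that equalize a linear cost are known from search games \cite{Alp10}; we use the idea for convex costs. Second, the few good trees that are known to be computable suffice, with no loss in the ratio (Lemma~\ref{lem:corners}). The corresponding fact for $p=1$ is from \cite{ALW08,CGRT03}.

Our last result concerns the tree LP of \cite{PS15,FMTT22}, recalled in Section~\ref{sec:sample}.

\begin{theorem}\label{thm:round}
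Given an explicit feasible solution of value $Z$ to the tree LP for multi-vehicle TFP, with slack $1\le\eta\le1.0001$, a randomized polynomial-time algorithm finds routes with $\E\|\ell\|_2^2\le10.54^2\,Z$.
\end{theorem}

Theorem~\ref{thm:round} replaces the rounding step behind the ratio $10.92$. Like that step, it needs an LP solution as input. The solver in \cite{FMTT22} rests on approximate good trees, and we do not reprove it.

\begin{table}[ht]
\centering\small
\caption{Guarantees in general metrics.}
\begin{tabular}{|l|c|c|c|}
\hline
Problem & This paper & Reference & Earlier bound\\
\hline
Multi-vehicle $L_p$ TSP, fixed $p$ & $32$ & Theorem~\ref{thm:lp} & $18p$ \cite{FMTT22}\\
Multi-vehicle All-Norm TSP & $64+\eps$ & Theorem~\ref{thm:all} & --\\
Single-vehicle TFP & $3.973$ & Theorem~\ref{thm:tfp} & $4.27$ \cite{FMTT22}; $11.28$ \cite{GHK26}\\
Multi-vehicle TFP, given an LP solution & $10.54$ & Theorem~\ref{thm:round} & $10.92$ \cite{FMTT22}\\
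\hline
\end{tabular}
\end{table}

Irrational numbers occur in the algorithms for Theorems~\ref{thm:lp} and~\ref{thm:round}. It suffices to evaluate them to polynomially many bits, because the final numerical inequalities are strict.

\section{Reducing Routing to Covering by Trees}\label{sec:trees}

For a function $f$ and an interval $I$, let $\bar f(I)$ be the mean of $f$ over $I$, with $\bar f([a,a])=f(a)$.

\begin{lemma}\label{lem:dfs}
Let $f$ be convex and nondecreasing on $[0,\infty)$. Let $T$ be a tree with root $r$, let $X$ be a set of its vertices, and let $I=[a,b]$ with $a\ge0$ and $b-a\ge2d(T)$. Some depth-first traversal of $T$, leaving $r$ at time $a$, has first-visit times satisfying
\[
\sum_{v\in X}f(\ell_v)\le|X|\,\bar f(I).
\]
It can be found with polynomially many evaluations of $\bar f$.
\end{lemma}

\begin{proof}
Decreasing $b$ does not increase $\bar f(I)$, so assume $b-a=2d(T)$. We use induction on the number of edges. The claim is trivial if $d(T)=0$. Since $f(a)\le\bar f(I)$, we may assume $r\notin X$.

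Suppose $r$ has a single child, at distance $h$. The subtree of that child is traversed during $[a+h,b-h]$. With $m=(a+b)/2$, convexity makes $f(m-z)+f(m+z)$ nondecreasing in $z\ge0$. Thus $\bar f([a+h,b-h])\le\bar f(I)$, and induction applies.

Otherwise split $T$ into trees $T'$ and $T''$ that share only $r$, each with at least one edge, and with $d(T'')>0$. Traversing one after the other divides $I$ into an interval $I'$ for $T'$ and an interval $I''$ for $T''$. By monotonicity, $\bar f(I')\le\bar f(I)$ when $T'$ goes first, and $\bar f(I')\ge\bar f(I)$ when it goes last. So some distribution on the two orders has $\E\bar f(I')=\bar f(I)$. In both orders,
\[
d(T')\bar f(I')+d(T'')\bar f(I'')=d(T)\bar f(I).
\]
Hence the same distribution has $\E\bar f(I'')=\bar f(I)$. One of the two orders therefore satisfies
\[
|X\cap T'|\,\bar f(I')+|X\cap T''|\,\bar f(I'')\le|X|\,\bar f(I).
\]
Choose that order and apply induction to both trees.
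\end{proof}

For $c>1$, a \emph{$c$-grid} is a set $\Gamma=\{\lambda c^j:j\in\mathbb{Z}\}$ with $\lambda>0$. For $x>0$, write $\up{x}$ for the least point of $\Gamma$ that is at least $x$. Let $M_p(c)$ be the mean of $z^p$ over $[\frac2{c-1},\frac{2c}{c-1}]$, an interval of length $2$.

\begin{lemma}\label{lem:concat}
Suppose each vehicle $i$ has its own $c$-grid. For finitely many points $t$ of that grid it is given one tree, labelled $t$, that contains $s_i$ and has length at most $Bt$. Suppose the trees together cover $V$, and let $\tau_v$ be the least label of a tree containing $v$. For a fixed $p\ge1$, one can find in polynomial time routes with
\[
\ell_v\le\frac{2cB}{c-1}\,\tau_v\quad\text{for all }v,
\qquad
\sum_v\ell_v^p\le B^pM_p(c)\sum_v\tau_v^p.
\]
\end{lemma}

\begin{proof}
A vehicle traverses its tree labelled $t$ during $[\frac{2Bt}{c-1},\frac{2cBt}{c-1}]$. This interval has length $2Bt$ and ends where the interval for label $ct$ begins. This proves the first bound. For the second, assign each $v$ to one tree of label $\tau_v$ that contains it. Apply Lemma~\ref{lem:dfs} to each tree, with $f(z)=z^p$ and with $X$ the set assigned to it.
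\end{proof}

We also need the usual shifting argument.

\begin{lemma}\label{lem:shift}
For $x_1,\dots,x_n>0$, one of the $c$-grids passing through some $x_k$ satisfies
\[
\sum_k\up{x_k}^p\le\frac{c^p-1}{p\ln c}\sum_kx_k^p.
\]
\end{lemma}

\begin{proof}
Take $\lambda=c^U$ with $U$ uniform on $[0,1)$. Then $\log_c(\up{x_k}/x_k)$ is uniform on $[0,1)$, so the two sides are equal in expectation. Take a grid satisfying the inequality and scale it down until it meets some $x_k$. This does not increase the left side.
\end{proof}

\section{Routing One Firefighter: a Combinatorial Algorithm}\label{sec:tfp}

Here $K=1$, so $L_k$ is the length of a shortest path from the depot through $k$ destinations. We use the result of Chaudhuri et al.\ in the following form, which allows interpolation between trees. A detailed treatment is in \cite[Lemma~1]{GHK26}; see also \cite{PS15}.

\begin{lemma}[\cite{CGRT03}]\label{lem:envelope}
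One can compute in polynomial time a family of trees containing the depot, among them the trivial tree and a spanning tree, with the following property. Let $\phi:[0,n]\to\mathbb{R}$ be the lower convex envelope of the points $(|V\cap T|,d(T))$ over the family. Then $\phi(k)\le L_k$ for $k=1,\dots,n$.
\end{lemma}

The function $\phi$ is strictly increasing, since $\phi(0)=0$ and every tree containing a destination has positive length. Let $H=\phi(n)$ and let $\kappa:[0,H]\to[0,n]$ be the inverse of $\phi$. Call $0$, $H$ and the breakpoints of $\kappa$ \emph{corners}. For each corner $t$, the family has a tree of length $t$ with $\kappa(t)$ destinations.

A \emph{plan} is a sequence $0=t_0\le t_1\le\dots\le t_N=H$. Put
\[
A_j=t_1+\dots+t_j,\qquad
n_j=\kappa(t_j)-\kappa(t_{j-1}),\qquad
h_j=A_{j-1}^2+A_{j-1}t_j+\tfrac13t_j^2 .
\]
Thus $h_j$ is the mean of $z^2$ over $[A_{j-1},A_j]$, and it is nondecreasing in $j$. The \emph{cost} of the plan is $C=\sum_jn_jh_j$. Only plans consisting of corners can be carried out, so we show how to move the other entries to corners.

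\begin{lemma}\label{lem:corners}
Suppose every entry $t_i$ of a plan that is not a corner satisfies $t_{i+1}\le3t_i$. Then a plan of no greater cost, consisting only of corners, can be found in polynomial time.
\end{lemma}

\begin{proof}
Let $t_i$ be the first entry that is not a corner; then $i<N$. Let $a<t_i<b$ be the adjacent corners, so that $t_{i-1}\le a$. Let $m>0$ be the slope of $\kappa$ on $[a,b]$. Write $A=A_{i-1}$, $y=t_{i+1}$ and $b'=\min(b,y)$. Note that $b'\ge t_i\ge y/3$. Replace $t_i$ by a variable $x\in[a,b']$. The cost becomes a polynomial $C(x)$. We claim that $C''(x)<0$ at every interior point where $C'(x)=0$.

The derivatives of $n_i$ and $n_{i+1}$ are $m$ and $-m$, and the other $n_j$ are constant. Set
\[
\alpha=h_i'=A+\tfrac23x,\qquad
\beta=h_{i+1}'=2A+2x+y,\qquad
\Delta=h_{i+1}-h_i=(x+y)\Big(A+\frac{2x+y}3\Big).
\]
We have $h_i''=2/3$. For $j>i$ we have $h_j'=2A_{j-1}+t_j\ge\beta$ and $h_j''=2$. With $W=\sum_{j>i}n_j=n-\kappa(x)$, this gives
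\[
C'\ge-m\Delta+\alpha n_i+\beta W,
\qquad
\tfrac12C''=\tfrac13n_i+W-m\big(A+\tfrac43x+y\big).
\]
Also $W\ge m(b'-x)\ge m\omega$, where $\omega=y/3-x$ may be negative. So at a stationary point the pair $(n_i,W)$ lies in the triangle
\[
n_i\ge0,\qquad W\ge m\omega,\qquad \alpha n_i+\beta W\le m\Delta .
\]
On this triangle, $\frac13n_i+W$ is largest at one of the two vertices where the last inequality is tight. At the vertex with $n_i=0$, its value is $m\Delta/\beta\le m(x+y)/2$. For the vertex with $W=m\omega$, compute
\[
\Delta-\beta\omega=A\Big(3x+\frac y3\Big)+\frac43x(2x+y)\le\alpha(4x+2y).
\]
The value there is thus at most $m(4x+2y)/3+m\omega=m(x/3+y)$. As $x>0$, both values are less than $m(A+\frac43x+y)$. This proves the claim.

It follows that $C(x)$ is minimized at $a$ or at $b'$. Move $t_i$ to the better of the two. If the new value is not a corner, it equals $t_{i+1}$. Then $n_{i+1}=0$, and deleting entry $i+1$ does not increase the cost. In either case there is one fewer entry that is not a corner. The remaining such entries keep the values of their successors, so the hypothesis persists and we can repeat.
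\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tfp}]
Apply Lemma~\ref{lem:shift} to $\phi(1),\dots,\phi(n)$, with $c=3$ and $p=2$. Let $g_1<\dots<g_N$ be the grid points from $\up{\phi(1)}$ to $\up{H}$, and take the plan $t_j=\min(g_j,H)$. Since $A_{j-1}\le g_j/2$, we have
\[
h_j\le\big(\tfrac14+\tfrac12+\tfrac13\big)g_j^2=\tfrac{13}{12}g_j^2.
\]
The cost equals $\int_0^nh_{j(z)}\,dz$, where $j(z)$ is the first index $j\ge1$ with $t_j\ge\phi(z)$. For $z\in(k-1,k]$ we have $g_{j(z)}\le\up{\phi(k)}$. Therefore
\[
C\le\frac{13}{12}\sum_k\up{\phi(k)}^2\le\frac{13}{12}\cdot\frac4{\ln3}\sum_k\phi(k)^2\le\frac{13}{3\ln3}\,\|L\|_2^2 .
\]

By Lemma~\ref{lem:corners}, some computable plan of corners satisfies the same bound. For that plan, traverse the tree of $t_j$ during $[2A_{j-1},2A_j]$. Use Lemma~\ref{lem:dfs} with $f(z)=z^2$, taking for $X$ the destinations of this tree that lie in no earlier tree. They contribute at most $4h_j|X|$ to $\|\ell\|_2^2$. The first $j$ trees cover at least $\kappa(t_j)=n_1+\dots+n_j$ destinations, and $h_j$ is nondecreasing. Hence
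\[
\|\ell\|_2^2\le4\sum_jn_jh_j\le\frac{52}{3\ln3}\,\|L\|_2^2 .
\]
Finally, $52/(3\ln3)<15.78<3.973^2$.
\end{proof}

\section{Multi Vehicle $L_p$~TSP \& All-Norm TSP}\label{sec:multi}

Fix a rational exponent $q\ge1$ and a small $\eps>0$. We will take $q=p$ for Theorem~\ref{thm:lp} and $q=1$ for Theorem~\ref{thm:all}.

\subsection{The Linear Program}

For $S\subseteq V$, form the complete graph on $S\cup\{r\}$, where $r$ represents all depots and the edge $rv$ has length $\min_id(s_i,v)$. Let $F_S$ be a minimum spanning tree of this graph, rooted at $r$ and chosen by a fixed tie-breaking rule. For $v\in S$, let $w^S_v$ be the length of the edge from $v$ to its parent. Write $w^S(X)=\sum_{v\in X}w^S_v$ for $X\subseteq S$. The next lemma is Bird's argument \cite{Bir76}.

\begin{lemma}\label{lem:bird}
If one vehicle can visit all of $X\subseteq S$ by time $t$, then $w^S(X)\le t$.
\end{lemma}

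\begin{proof}
Shortcutting the vehicle's walk gives a path on $X\cup\{r\}$ of length at most $t$. Add the parent edge of every vertex of $S\setminus X$. Following parents from any vertex leads to $X\cup\{r\}$, so the result is connected and spanning. Minimality of $F_S$ gives $w^S(S)\le t+w^S(S\setminus X)$.
\end{proof}

For a horizon $t$ and an integer $m$, let $Q(t,m)$ be the set of vectors $y\ge0$ satisfying
\begin{align}
\textstyle\sum_iy_{v,i}&\le1&&\forall v,\label{eq:one}\\
\textstyle\sum_v\big(1-\sum_iy_{v,i}\big)&\le m,\label{eq:miss}\\
y_{v,i}&=0&&\forall v,i\text{ with }d(s_i,v)>t,\label{eq:reach}\\
\textstyle\sum_{v\in S}w^S_v\,y_{v,i}&\le t&&\forall i,\ S\subseteq V.\label{eq:bird}
\end{align}
The polytope $Q(t,u(t))$ is nonempty. Indeed, take routes that miss $u(t)$ destinations at time $t$, and assign each visited destination to one vehicle that has visited it. The indicator vector of this assignment satisfies \eqref{eq:one}--\eqref{eq:reach}, and it satisfies \eqref{eq:bird} by Lemma~\ref{lem:bird}.

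\subsection{Solving Enough of the LP}

Let $\theta_j=\theta_0(1+\eps)^j$ for $j=0,\dots,J$, where $L_1/2\le\theta_0\le L_1$ and $J\ge1$ is the first index with $\theta_J\ge n\cdot\diam$. The number $L_1$ is the least distance from a depot to a destination, and $J$ is polynomial in the input size. We choose $\theta_0$ and $1+\eps$ rational, with rational $q$th powers.

A \emph{profile} is a list $y^1,\dots,y^J$ of nonnegative vectors satisfying \eqref{eq:one}. It defines a step function by $y(t)=0$ for $t<\theta_0$, $y(t)=y^j$ for $\theta_{j-1}\le t<\theta_j$, and $y(t)=y^J$ for $t\ge\theta_J$. Define the deficiency $\delta_v(t)$ and the \emph{deadline} $D_v>0$ of a destination by
\[
\delta_v(t)=1-\sum_iy_{v,i}(t),\qquad
D_v^q=\int_0^{\theta_J}q\,t^{q-1}\delta_v(t)\,dt .
\]
The \emph{level sets} of the profile are the sets $S(D)=\{v:D_v\le D\}$. At most $n$ of them are nonempty. For a rational profile each $D_v^q$ is rational, so the level sets can be computed exactly. We need \eqref{eq:bird} only for these sets.

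\begin{lemma}\label{lem:profile}
In polynomial time one can find a profile such that, for all $t>0$:
\begin{enumerate}
\item[(a)] $\sum_v\delta_v(t)\le u(t)$;
\item[(b)] $y_{v,i}(t)=0$ whenever $d(s_i,v)>(1+\eps)t$;
\item[(c)] $\sum_{v\in S}w^S_v\,y_{v,i}(t)\le(1+\eps)t$ for every vehicle $i$ and every level set $S$ of the profile.
\end{enumerate}
\end{lemma}

\begin{proof}
The inequalities defining $Q(\theta_j,m)$ have polynomial encoding length. Given a separation oracle, the ellipsoid method therefore finds a point of this polytope or declares it empty, using polynomial time and polynomially many queries \cite{GLS88}.

Start one process for each $j\in\{1,\dots,J\}$. Process $j$ runs this method on $Q(\theta_j,m)$ for $m=0,1,\dots$, increasing $m$ only when the polytope is declared empty. Thus $m\le u(\theta_j)$ throughout. A query that violates nonnegativity or one of \eqref{eq:one}--\eqref{eq:reach} is answered at once with the violated constraint. At any other query the process pauses, and the query point becomes its candidate $y^j$. If the method ends with a point of the polytope, that point is its candidate from then on.

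When all processes have candidates, compute the level sets of the resulting profile. For each $j$, test $y^j$ against \eqref{eq:bird} with $t=\theta_j$, for all vehicles and all these sets. If a test fails, answer the query of process $j$ with that inequality, let the process run to its next candidate, and repeat.

Every answer given to a process is a defining inequality of its current polytope that the query violates. So each process makes only polynomially many queries, and after polynomially many repetitions all tests pass.

For $t\ge\theta_0$, the vector $y(t)$ is a candidate $y^j$ with $\theta_j\le(1+\eps)t$ and $u(\theta_j)\le u(t)$. This gives (a)--(c). For $t<\theta_0$ they hold because $y(t)=0$ and $u(t)=n$.
\end{proof}

Fix such a profile. Its deadlines can be charged to the lower bound $L$.

\begin{lemma}\label{lem:deadlines}
We have $\sum_vD_v^q\le\sum_kL_k^q$. If $q=1$, then for every $k$ the sum of the $k$ largest deadlines is at most $L_{n-k+1}+\dots+L_n$.
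\end{lemma}

\begin{proof}
By (a), $\sum_vD_v^q\le\int_0^\infty q\,t^{q-1}u(t)\,dt=\sum_kL_k^q$. Now let $q=1$ and let $X\subseteq V$ have size $k$. Since $0\le\delta_v(t)\le1$, we have $\sum_{v\in X}\delta_v(t)\le\min(k,u(t))$. The right side counts those of $L_{n-k+1},\dots,L_n$ that exceed $t$. Integrate over $t$.
\end{proof}

\subsection{The Rounding Algorithm}

The central step covers an entire level set, so no destination is left to a later round.

\begin{lemma}\label{lem:cover}
For every $D>0$, one can find in polynomial time trees $T_1,\dots,T_K$ that together cover $S(D)$, with $s_i\in T_i$ and
\[
d(T_i)\le4(1+\eps)(q+1)^{1/q}D\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
Write $S=S(D)$, $w=w^S$, $b=(q+1)^{1/q}D$ and $\Lambda=(1+\eps)b$.

\emph{Averaging.} Define
\[
\bar y_{v,i}=D^{-q}\int_0^bt^{q-1}y_{v,i}(t)\,dt .
\]
By (a), $\delta_v(t)=0$ for $t\ge\theta_J$. Hence $\int_0^bq\,t^{q-1}\delta_v(t)\,dt\le D_v^q$. For $v\in S$ this gives
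\begin{equation}\label{eq:covered}
\sum_i\bar y_{v,i}\ge\frac{b^q-D_v^q}{qD^q}\ge1 .
\end{equation}
By (c), every vehicle $i$ satisfies
\begin{equation}\label{eq:load}
\sum_{v\in S}w_v\bar y_{v,i}\le(1+\eps)\frac{b^{q+1}}{(q+1)D^q}=\Lambda .
\end{equation}
By (b), $\bar y_{v,i}=0$ whenever $d(s_i,v)>\Lambda$.

\emph{Cutting.} Replace each edge $rv$ of $F_S$ by an edge from $v$ to a nearest depot. This gives a forest with one tree rooted at each depot, where coinciding depots count as different nodes. Give depots weight $0$. The \emph{branch} of a node consists of that node and its descendants in the current forest.

While some branch has weight at least $\Lambda$, choose a deepest node $a$ with such a branch. Each child of $a$ has a branch of weight less than $\Lambda$. Form a \emph{piece} as follows.
\begin{itemize}
\item If the children's branches together weigh at least $\Lambda$, collect them one at a time until their weight first reaches $\Lambda$. The piece is their union. Its parent edges form a tree through $a$ of length less than $2\Lambda$.
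\item Otherwise $a$ is a destination, and the piece is its branch. The parent edges of the proper descendants of $a$ connect the piece, and have total length less than $\Lambda$.
\end{itemize}
Delete the piece from the forest and continue.

The pieces are disjoint subsets of $S$. Each has weight at least $\Lambda$ and lies in a tree of length less than $2\Lambda$. What remains at each depot is a tree of length less than $\Lambda$.

\emph{Matching.} Call vehicle $i$ adjacent to a piece if the piece has a vertex within distance $\Lambda$ of $s_i$. Consider any $k$ pieces, with union $X$ and set $N$ of adjacent vehicles. For $v\in X$ and $i\notin N$ we have $\bar y_{v,i}=0$. So \eqref{eq:covered} and \eqref{eq:load} give
\[
k\Lambda\le w(X)\le\sum_{i\in N}\sum_{v\in X}w_v\bar y_{v,i}\le|N|\Lambda .
\]
By Hall's theorem, the pieces can be matched to distinct adjacent vehicles.

Give vehicle $i$ the tree remaining at $s_i$. If the vehicle is matched, add the tree of its piece and an edge of length at most $\Lambda$ from $s_i$ to that piece. The union is connected and has length at most $\Lambda+2\Lambda+\Lambda$. Let $T_i$ be a spanning tree of this union.
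\end{proof}

\begin{algorithm}[ht]
\caption{Routing a Fleet by Deadlines}\label{alg:fleet}
\begin{algorithmic}[1]
\State Parameters: $q\ge1$, $c>1$, $\eps>0$.
\State Compute a profile and its deadlines $D_v$ (Lemma~\ref{lem:profile}).
\State Choose a $c$-grid $\Gamma$ for the numbers $D_v$ and the exponent $q$ (Lemma~\ref{lem:shift}).
\For{each $t\in\{\up{D_v}:v\in V\}$}
\State Cover $S(t)$ by one tree per vehicle (Lemma~\ref{lem:cover}), and label these trees $t$.
\EndFor
\State \Return the routes given by Lemma~\ref{lem:concat} for the exponent $q$.
\end{algorithmic}
\end{algorithm}

In Algorithm~\ref{alg:fleet}, Lemma~\ref{lem:concat} applies with $B=4(1+\eps)(q+1)^{1/q}$, and $\tau_v\le\up{D_v}$ for every $v$.

\begin{proof}[Proof of Theorem~\ref{thm:lp}]
Take $q=p$. Lemmas~\ref{lem:concat}, \ref{lem:shift} and~\ref{lem:deadlines} give
\[
\|\ell\|_p\le(1+\eps)\cdot4(p+1)^{1/p}\rho_p(c)\,\|L\|_p,
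\qquad\text{where}\quad
\rho_p(c)^p=M_p(c)\,\frac{c^p-1}{p\ln c}.
\]
It suffices to find $c$ with $4(p+1)^{1/p}\rho_p(c)<32$, and then to take $\eps$ small enough.

For $p\le2$, take $c=3$. The number $\rho_p(3)$ is the $L_p$ norm of the random variable $3^UY$, where $U$ and $Y$ are independent and uniform on $[0,1]$ and $[1,3]$. It is therefore at most $\rho_2(3)=\sqrt{52/(3\ln3)}<4$. Since $(p+1)^{1/p}\le2$, the bound follows.

For $p\ge2$, take $c=2$. Then $M_p(2)=4^p(2-2^{-p})/(p+1)$, and with $x=p\ln2$ we get
\[
\big(4(p+1)^{1/p}\rho_p(2)\big)^p=32^p\cdot\frac{(2-e^{-x})(1-e^{-x})}{x}.
\]
At $x=\ln4$ the numerator equals $21/16<\ln4$. For $x\ge\ln4$ its derivative $3e^{-x}-2e^{-2x}$ is at most $3/4$. So the fraction is less than $1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:all}]
Take $q=1$ and $c=2$, so that $B=8(1+\eps)$. The first bound of Lemma~\ref{lem:concat} gives
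\[
\ell_v\le4B\up{D_v}\le64(1+\eps)D_v\qquad\text{for all }v.
\]
By Lemma~\ref{lem:deadlines}, for every $k$ the sum of the $k$ largest entries of $\ell$ is at most the corresponding sum for $64(1+\eps)L$. For nonnegative vectors, this relation (weak majorization) implies the same inequality in every symmetric monotone norm \cite{HLP52}. The relation is unaffected by restoring the discarded destinations, whose visit times are $0$. Rescaling $\eps$ finishes the proof.
\end{proof}

\section{Several Firefighters: Rounding the Tree LP}\label{sec:sample}

Let $\Theta$ be a finite set of positive times. The tree LP with slack $\eta\ge1$ has nonnegative variables $x_{v,t,i}$ and $z_{T,t,i}$ for $t\in\Theta$. Here $T$ ranges over trees that contain $s_i$ and have length at most $\eta t$. The objective is $Z=\sum_{v,t,i}t^2x_{v,t,i}$, and the constraints are
\[
\sum_{t,i}x_{v,t,i}\ge1\quad\forall v,\qquad
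\sum_Tz_{T,t,i}\le\eta\quad\forall t,i,\qquad
\sum_{T\ni v}z_{T,t,i}\ge\sum_{t'\le t}x_{v,t',i}\quad\forall v,t,i.
\]
By decreasing $x$, we may assume that the first constraint is tight.

The rounding in \cite{PS15,FMTT22} uses one random grid for the whole fleet. We give each vehicle its own. Let $c=e^{1/3}$. Vehicle $i$ draws $U_i$ uniformly from $[0,1)$ and uses the grid $\{c^{j+U_i}:j\in\mathbb{Z}\}$.

At each of its grid points $t$ with $\min\Theta\le t<n\cdot\diam$, the vehicle selects a tree and labels it $t$. With $t'$ the largest element of $\Theta$ not exceeding $t$, it selects $T$ with probability $z_{T,t',i}/\eta$, and the trivial tree with the remaining probability. At its first grid point that is at least $n\cdot\diam$, it takes a tree spanning $V\cup\{s_i\}$. All draws are independent. Lemma~\ref{lem:concat}, with $B=\eta$ and $p=2$, turns these trees into routes.

\begin{lemma}\label{lem:tail}
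Fix $v$. Let $X$ be a random variable with $\Pr[X=t]=\sum_ix_{v,t,i}$, and let $\mu=\exp(\E\ln X)$. Then $\Pr[\tau_v>s]\le(\mu/s)^{3/\eta}$ for all $s>0$.
\end{lemma}

\begin{proof}
For a vehicle $i$, define
\[
g_i(\xi)=\frac1\eta\sum_{t\le c^\xi}x_{v,t,i},\qquad
G_i(\xi)=\prod_{j\ge0}\big(1-g_i(\xi-j)\big),\qquad
P_i(\zeta)=\int_{\zeta-1}^{\zeta}G_i(\xi)\,d\xi .
\]
The function $g_i$ is nondecreasing, takes values in $[0,1]$, and vanishes for all sufficiently negative $\xi$. So $G_i$ is nonincreasing.

Let $c^\xi$ be the largest grid point of vehicle $i$ that is at most $c^\zeta$. Then $\xi$ is uniform on $(\zeta-1,\zeta]$. Given $\xi$, the probability that all trees of vehicle $i$ with label at most $c^\zeta$ miss $v$ is at most $G_i(\xi)$. (It is $0$ once the spanning tree is among them.) The unconditional probability is thus at most $P_i(\zeta)$.

The function $P_i$ is Lipschitz, and almost everywhere
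\[
P_i'(\zeta)=G_i(\zeta)-G_i(\zeta-1)=-g_i(\zeta)\,G_i(\zeta-1)\le-g_i(\zeta)\,P_i(\zeta).
\]
Since $P_i(\zeta)=1$ for sufficiently negative $\zeta$, it follows that $P_i(\zeta)\le\exp(-\int_{-\infty}^\zeta g_i)$.

Put $\zeta=3\ln s$. The vehicles are independent, so $\Pr[\tau_v>s]\le\prod_iP_i(\zeta)$. The lemma now follows from
\[
\sum_i\int_{-\infty}^\zeta g_i
=\frac1\eta\int_{-\infty}^\zeta\Pr[3\ln X\le\xi]\,d\xi
=\frac1\eta\,\E(\zeta-3\ln X)^+
\ge\frac3\eta\ln\frac s\mu .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:round}]
By Lemma~\ref{lem:tail} and Jensen's inequality,
\[
\E\tau_v^2\le\mu^2+\int_\mu^\infty2s\,(\mu/s)^{3/\eta}\,ds=\frac{3\mu^2}{3-2\eta}\le\frac3{3-2\eta}\sum_{t,i}t^2x_{v,t,i}.
\]
The interval defining $M_2(c)$ has length $2$ and midpoint $\frac{c+1}{c-1}=\coth\frac16\le6+\frac1{18}$. So $3M_2(c)\le3(109/18)^2+1<111.01$. Lemma~\ref{lem:concat} now gives
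\[
\E\|\ell\|_2^2\le\frac{111.01\,\eta^2}{3-2\eta}\,Z\le111.06\,Z,
\]
and $111.06<10.54^2$.
\end{proof}

\section{Concluding Remarks}

A fleet with arbitrary depots can be routed within a constant factor of the optimum for all symmetric monotone norms simultaneously. The algorithm needs only linear programming, minimum spanning trees and bipartite matching. For a single firefighter, the order in which branches are explored brings the ratio below $4$. Several questions remain.

\begin{itemize}
\item Can the factor $4$ in Lemma~\ref{lem:cover} be reduced? Theorems~\ref{thm:lp} and~\ref{thm:all} would improve in proportion.
\item Sampling is better for small $p$ and matching is better for large $p$. Can a combination bring multi-vehicle TFP well below $10$?
\item Lemma~\ref{lem:corners} is proved only for $p=2$. Is there an analogue for every $p$?
\item The vector $L$ lets a different solution attain each coordinate. How much can be gained for a given norm from the fact that the optimum is a single set of routes?
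\end{itemize}

\begin{thebibliography}{EGKRS04}
\small

\bibitem[Alp10]{Alp10} S.~Alpern. Search games on trees with asymmetric travel times. \emph{SIAM J. Control Optim.} 48, 2010.

\bibitem[ALW08]{ALW08} A.~Archer, A.~Levin, and D.~P. Williamson. A faster, better approximation algorithm for the minimum latency problem. \emph{SIAM J. Comput.} 37, 2008.

\bibitem[BBFT21]{BBFT21} N.~Bansal, J.~Batra, M.~Farhadi, and P.~Tetali. Improved approximations for min sum vertex cover and generalized min sum set cover. \emph{SODA}, 2021.

\bibitem[BCC+94]{BCC94} A.~Blum, P.~Chalasani, D.~Coppersmith, B.~Pulleyblank, P.~Raghavan, and M.~Sudan. The minimum latency problem. \emph{STOC}, 1994.

\bibitem[Bir76]{Bir76} C.~G. Bird. On cost allocation for a spanning tree: a game theoretic approach. \emph{Networks} 6, 1976.

\bibitem[CFLP00]{CFLP00} R.~Carr, L.~Fleischer, V.~Leung, and C.~Phillips. Strengthening integrality gaps for capacitated network design and covering problems. \emph{SODA}, 2000.

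\bibitem[CGRT03]{CGRT03} K.~Chaudhuri, B.~Godfrey, S.~Rao, and K.~Talwar. Paths, trees, and minimum latency tours. \emph{FOCS}, 2003.

\bibitem[CK04]{CK04} C.~Chekuri and A.~Kumar. Maximum coverage problem with group budget constraints and applications. \emph{APPROX}, 2004.

\bibitem[CN18]{CN18} D.~Chakrabarty and M.~Negahbani. Generalized center problems with outliers. arXiv:1805.02217, 2018.

\bibitem[EGKRS04]{EGKRS04} G.~Even, N.~Garg, J.~K\"onemann, R.~Ravi, and A.~Sinha. Min-max tree covers of graphs. \emph{Oper. Res. Lett.} 32, 2004.

\bibitem[FHR07]{FHR07} J.~Fakcharoenphol, C.~Harrelson, and S.~Rao. The $k$-traveling repairmen problem. \emph{ACM Trans. Algorithms} 3, 2007.

\bibitem[FMTT22]{FMTT22} M.~Farhadi, J.~Moondra, P.~Tetali, and A.~Toriello. Multi purpose optimal routing: new perspectives and algorithms. arXiv:2208.04410, 2022.

\bibitem[FTT21]{FTT21} M.~Farhadi, A.~Toriello, and P.~Tetali. The traveling firefighter problem. \emph{ACDA}, 2021. arXiv:2107.10454.

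\bibitem[GGKT08]{GGKT08} D.~Golovin, A.~Gupta, A.~Kumar, and K.~Tangwongsan. All-norms and all-$L_p$-norms approximation algorithms. \emph{FSTTCS}, 2008.

\bibitem[GHK26]{GHK26} S.~M. Griesbach, F.~Hommelsheim, and M.~Klimm. Approximation algorithms for discounted graph search with norm objectives. arXiv:2607.11301, 2026.

\bibitem[GK98]{GK98} M.~Goemans and J.~Kleinberg. An improved approximation ratio for the minimum latency problem. \emph{Math. Program.} 82, 1998.

\bibitem[GLS88]{GLS88} M.~Gr\"otschel, L.~Lov\'asz, and A.~Schrijver. \emph{Geometric Algorithms and Combinatorial Optimization}. Springer, 1988.

\bibitem[GMS23]{GMS23} S.~Gupta, J.~Moondra, and M.~Singh. Balancing notions of equity: trade-offs between fair portfolio sizes and achievable guarantees. arXiv:2311.03230, 2023.

\bibitem[HLP52]{HLP52} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya. \emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

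\bibitem[HSSW97]{HSSW97} L.~Hall, A.~Schulz, D.~Shmoys, and J.~Wein. Scheduling to minimize average completion time: off-line and on-line approximation algorithms. \emph{Math. Oper. Res.} 22, 1997.

\bibitem[KLMR25]{KLMR25} M.~Kaul, K.~Luo, M.~Mnich, and H.~R\"oglin. Approximate minimum tree cover in all symmetric monotone norms simultaneously. \emph{STACS}, 2025.

\bibitem[PS15]{PS15} I.~Post and C.~Swamy. Linear-programming based approximation algorithms for multi-vehicle minimum latency problems. \emph{SODA}, 2015. arXiv:1411.4573.

\end{thebibliography}

\end{document}
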